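# ON ESTIMATION OF A BLOCK VARIANCE PROFILE FROM THE EIGENVALUES OF A HIGH-DIMENSIONAL SAMPLE COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## Summary

The usual methods for recovering a population spectrum from sample eigenvalues assume independent observations from one population. We allow several unlabelled populations with commuting covariance matrices, and non-separable dependence between observations. The unknown is then a whole block variance profile, hidden by two unknown rotations. We prove that the limiting spectral distribution determines this profile among all profiles with no more classes, up to relabelling and, for square data matrices, transposition. Two conditions are imposed. Each row and each column of the matrix of block variances must contain an untied entry, meaning a positive entry that is repeated in neither its row nor its column. The class proportions must avoid a proper algebraic set. Examples show that none of these restrictions can simply be dropped. For bounded variances and a limiting dimension ratio other than one, a penalized moment estimator recovers the numbers of classes and the profile almost surely. If the data are Gaussian and all block variances are untied, it is asymptotically normal at rate $1/n$. An identification theorem for symmetric matrices is also proved.

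*Key words:* high-dimensional statistics; identifiability; method of moments; population spectral distribution; variance profile; vector Dyson equation.

## 1. Introduction

Let $\mathbf X$ be a centred $p\times n$ data matrix with $p$ comparable to $n$, and let $\mathbf S_n=n^{-1}\mathbf X\mathbf X^\top$. Suppose first that the columns of $\mathbf X$ are independent and identically distributed (i.i.d.), and that their covariance matrix has $k$ distinct eigenvalues. Bai, Chen & Yao (2010) showed that these eigenvalues and their proportions can be estimated from the first $2k-1$ spectral moments of $\mathbf S_n$.

Many samples mix several populations or contain dependent observations. We therefore consider the model

$$\mathbf X=\mathbf O_1\mathbf E\,\mathbf O_2^\top, \tag{1}$$

where $\mathbf O_1,\mathbf O_2$ are unknown orthogonal matrices and $\mathbf E$ has independent centred entries. The rows of $\mathbf E$ fall into $k$ classes and its columns into $l$ classes. The entries of block $(i,j)$ have variance $s_{ij}$.

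If $\mathbf O_2=\mathbf I$, the observations come from $l$ unlabelled populations with common eigenvectors, and $s_{ij}$ is the $i$th eigenvalue of the $j$th population. For general $\mathbf O_2$ the observations are dependent. Their covariance structure is separable when $s=(s_{ij})$ has rank one. The eigenvalues of $\mathbf S_n$ form a maximal invariant under the two rotations.

This leads to the following question: can the $kl+k+l-2$ parameters of (1) be recovered from a single distribution on the line? There is reason for doubt, since every profile with constant weighted row and column sums produces a Marčenko–Pastur law.

For $l=1$ the inverse problem has been studied extensively. Early solutions are due to El Karoui (2008) and Raj Rao *et al.* (2008). Chen, Delyon & Yao (2011) treated the selection of $k$. Later developments include Ledoit & Wolf (2015), Kong & Valiant (2017) and Deitmar (2025). In that case identifiability is immediate, because the population moments follow from the limiting sample moments by a triangular system.

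For general profiles, it is the direct problem that is well understood; see Girko (2001), Hachem, Loubaton & Najim (2007) and Alt, Erdős & Krüger (2017). Methods for equalizing a profile, such as that of Landa, Zhang & Kluger (2022), work with the individual entries, which the rotations in (1) conceal. We know of no earlier result that identifies a general non-separable block profile from its spectrum.

We obtain the following results. Call $s_{ij}$ *untied* if it is positive and differs from every other entry of row $i$ and of column $j$.

(i) Suppose that every row and every column of $s$ has an untied entry. For every limiting ratio $p/n$, and for class proportions outside a proper algebraic set, the limiting spectrum determines the profile among all profiles with at most $k+l$ classes. The only ambiguities are relabelling and, when the ratio is one, transposition. No other condition is placed on the competing profile.

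(ii) Under these conditions, with a known bound on the variances and a ratio other than one, a penalized moment estimator is strongly consistent for $k$, $l$ and the profile. It needs no prior bound on the orders. For Gaussian data with all $s_{ij}$ untied, it is asymptotically normal at rate $1/n$.

Compared with the case $l=1$, the difficulty is that no triangular system is available. We use instead the fact that the generating function of the limiting moments is algebraic. For generic proportions, each untied entry gives a conjugate branch of this function on which one row class and one column class are singled out.

Section 2 describes the limiting distribution. Section 3 proves the identification theorem and gives counterexamples. Section 4 treats estimation with unknown orders, and Section 5 treats symmetric matrices.

## 2. High-dimensional sample covariance matrices with a variance profile

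A *profile* of order $(k,l)$ and ratio $c$ is a triple $\theta=(t,u,s)$ with

$$t\in(0,\infty)^k,\quad \sum_i t_i=c,\qquad u\in(0,\infty)^l,\quad \sum_j u_j=1,\qquad s\in[0,\infty)^{k\times l}.$$

We call the $t_i$ and $u_j$ *masses*. Two profiles are *equivalent* if they differ by a relabelling of the row classes and of the column classes. When $c=1$, we also allow the transposition $(t,u,s)\mapsto(u,t,s^\top)$.

**Assumption (a).** As $n\to\infty$, $c_n=p/n\to c\in(0,\infty)$.

**Assumption (b).** The real variables $w_{ab}$ are i.i.d., with mean zero, variance one and finite fourth moment.

**Assumption (c).** Model (1) holds with row classes of sizes $nt_{n,i}$ and column classes of sizes $nu_{n,j}$. In block $(i,j)$, $E_{ab}=s_{n,ij}^{1/2}w_{ab}$. The profiles $\theta_n=(t_n,u_n,s_n)$ converge to a profile $\theta$ of the same order $(k,l)$.

The system

$$x_i=1+zx_i\sum_j s_{ij}u_jy_j,\qquad y_j=1+zy_j\sum_i s_{ij}t_ix_i \tag{2}$$

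has a unique solution in power series in $z$. Its coefficients are polynomials in $\theta$. The Jacobian of the system is invertible at $z=0$, so these series are convergent and algebraic. Put

$$\Psi(z)=\sum_{m\ge1}\mu_m(\theta)z^m=z\sum_{i,j}s_{ij}t_iu_jx_iy_j=\sum_i t_i(x_i-1)=\sum_j u_j(y_j-1). \tag{3}$$

By (2), $\mu_m$ is a sum over rooted plane trees with $m$ edges. Successive generations carry row and column classes alternately, and the weight of a tree is the product of its vertex masses and edge variances.

It is classical that, under Assumptions (a)–(c), the empirical spectral distribution of $\mathbf S_n$ converges almost surely to the compactly supported law $F_\theta$ with moments $\mu_m(\theta)/c$ (Girko 2001). For given $c$, knowing $F_\theta$ is thus the same as knowing $\Psi$.

We write $N=k+l$, $\tau=(t,u)$ and $f=(x,y)$, and let $\alpha$ run over all $N$ classes. Equations (2) and (3), and the next lemma, do not require the masses to be normalized.

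**Lemma 1.** *Let $A(z)=\sum_{m\ge1}\mu_mz^m/m$. Then*

$$\sum_\alpha\tau_\alpha\log f_\alpha=A+\Psi,\qquad \frac{\partial A}{\partial\tau_\alpha}=\log f_\alpha,\qquad \frac{\partial A}{\partial s_{ij}}=zt_iu_jx_iy_j. \tag{4}$$

**Proof.** Equations (2) say that $f$ is a stationary point of

$$B=\sum_\alpha\tau_\alpha(\log f_\alpha-f_\alpha+1)+z\sum_{i,j}s_{ij}t_iu_jx_iy_j.$$

The stationary value may therefore be differentiated with $f$ held fixed. This gives $z\,dB/dz=\Psi$, and $B(0)=0$, so $B=A$. By (3), $B=\sum_\alpha\tau_\alpha\log f_\alpha-\Psi$. Differentiating in the parameters and using (2) gives the other two identities. □

The first identity is a form of the log-determinant formula of Hachem, Loubaton & Najim (2007).

## 3. Identification of the profile

Our main result is the following.

**Theorem 1.** *Fix $c>0$ and a nonnegative $k\times l$ matrix $s$ having an untied entry in every row and every column. There is a proper algebraic subset $\mathcal E$ of the affine space $\{(t,u):\sum t_i=c,\ \sum u_j=1\}$ such that the following hold for every profile $\theta=(t,u,s)$ with $(t,u)\notin\mathcal E$.*

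(i) *If $\theta'$ is a profile of ratio $c$ and order $(k',l')$, with $k'+l'\le k+l$ and $F_{\theta'}=F_\theta$, then $\theta'$ is equivalent to $\theta$.*

(ii) *If all entries of $s$ are untied, the differential of the map $(t,u,s)\mapsto(\mu_m)_{m\ge1}$, with the ratio held fixed, is injective at $\theta$.*

For $k=l=1$ this follows from $\mu_1=cs_{11}$. We assume from now on that $N\ge3$.

### 3.1. Generic masses and conjugate solutions

Let $\mathbb K\subset\mathbb C$ be the algebraic closure of the field generated over $\mathbb Q$ by $c$ and the $s_{ij}$. It suffices to prove (i) and (ii) when $t_1,\dots,t_{k-1},u_1,\dots,u_{l-1}$ are algebraically independent over $\mathbb K$.

Indeed, $\mathbb K$ is countable, so such points have full Lebesgue measure. By Hilbert's basis theorem, for given orders the equality of all moments is equivalent to the equality of finitely many. By the Tarski–Seidenberg theorem, the set where (i) fails is then semialgebraic. A semialgebraic null set lies in a proper algebraic set (Bochnak, Coste & Roy 1998, chapter 2). For (ii), a maximal minor of the Jacobian that is nonzero at one point is a nonzero polynomial in $(t,u)$.

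Next multiply all masses of $\theta$ and $\theta'$ by a number $\gamma>0$ that is transcendental over $\mathbb K(t,u)$. This only multiplies $\mu_m$ by $\gamma^{m+1}$. Write $T=\sum t_i$ and $U=\sum u_j$ for the new totals. In Sections 3.1 and 3.2 we may thus assume that

$$T=cU,\qquad\text{and any } N-1 \text{ of the } \tau_\alpha \text{ are algebraically independent over } \mathbb K. \tag{5}$$

Let $\Omega$ be the algebraic closure of $\mathbb K(\tau,z)$ in the field of complex Puiseux series in $z$. We write $g\approx h$ if $g/h\in1+z\mathbb K[\tau][[z]]$. The key step is the next proposition.

**Proposition 1.** *If $s_{ij}$ is untied, there is an automorphism $\sigma=\sigma_{ij}$ of $\Omega$, fixing $\mathbb K(\tau,z)$, such that*

$$\sigma x_i\approx\frac1{s_{ij}t_iz},\qquad \sigma y_j\approx\frac1{s_{ij}u_jz}, \tag{6}$$

*and $\sigma f_\alpha\approx C_\alpha$ for each of the other classes, with $C_\alpha\in\mathbb K\setminus\{0\}$.*

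**Proof of Proposition 1.** Define $Q:\mathbb C^k\times\mathbb C^l\to\mathbb C^N$ by

$$Q(\xi,\eta)=\Big(\big(\xi_a\{1-(s\eta)_a\}\big)_{a\le k},\ \big(\eta_b\{1-(s^\top\xi)_b\}\big)_{b\le l}\Big).$$

With $\xi_a=zt_ax_a$ and $\eta_b=zu_by_b$, system (2) becomes $Q(\xi,\eta)=z\tau$. Our solution is obtained by inverting $Q$ at the origin.

The map $Q$ also vanishes at $P=(e_i/s_{ij},e_j/s_{ij})$, where $e_i,e_j$ are coordinate vectors. Its differential at $P$ has components

$$\Big(1-\frac{s_{aj}}{s_{ij}}\Big)d\xi_a\ \ (a\ne i),\qquad \Big(1-\frac{s_{ib}}{s_{ij}}\Big)d\eta_b\ \ (b\ne j),\qquad -\frac{(s\,d\eta)_i}{s_{ij}},\qquad -\frac{(s^\top d\xi)_j}{s_{ij}}.$$

It is invertible because $s_{ij}$ is untied. Inverting $Q$ at $P$ gives a second solution $(\tilde\xi,\tilde\eta)$ of $Q=z\tau$, with coordinates in $\mathbb K[\tau][[z]]$ and constant term $P$. Both solutions are algebraic over $\mathbb K(z\tau)$, since the Jacobian of $Q$ is invertible at both.

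As $T=cU$, both solutions annihilate

$$q(\xi,\eta)=\sum_a\xi_a-c\sum_b\eta_b-(1-c)\,\xi^\top s\eta.$$

This polynomial is irreducible. It has degree one in $\xi$ and degree one in $\eta$, so a proper factorization would have the form $q_1(\xi)q_2(\eta)$. One factor would vanish at zero, whereas neither $q(0,\eta)$ nor $q(\xi,0)$ is identically zero.

By (5), $\mathbb K(z\tau)$ has transcendence degree $N-1$ over $\mathbb K$. The prime ideal of polynomial relations over $\mathbb K$ satisfied by either solution is therefore $(q)$. Hence $(\xi,\eta)\mapsto(\tilde\xi,\tilde\eta)$ defines a field isomorphism over $\mathbb K$, and it fixes $z\tau$. Since $z$ is transcendental over both fields, we can extend the isomorphism so as to fix $z$. We then extend it to an automorphism $\sigma$ of $\Omega$.

Now $\sigma x_i=\tilde\xi_i/(zt_i)$ and $\sigma y_j=\tilde\eta_j/(zu_j)$, which gives (6). For $a\ne i$ we have $\sigma x_a=\{1-(s\tilde\eta)_a\}^{-1}\approx(1-s_{aj}/s_{ij})^{-1}$. The other column classes are treated in the same way. □

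The same geometry occurs for the central curve of a linear programme, which passes through the vertices of a hyperplane arrangement (De Loera, Sturmfels & Vinzant 2012).

We also need a classical fact, of the type proved by Ostrowski (1946). Let $\Lambda$ be the $\mathbb Q$-vector space of series $\log h$, where $h$ is a power series algebraic over $\mathbb C(z)$ with $h(0)=1$.

**Lemma 2.** *Let $r_\nu\in\mathbb R$ and $L_\nu\in\Lambda$. If the finite sum $\sum r_\nu L_\nu$ is algebraic over $\mathbb C(z)$, then $\sum r_\nu\otimes L_\nu=0$ in $\mathbb R\otimes_{\mathbb Q}\Lambda$.*

**Proof.** After regrouping, we may assume that the $r_\nu$ are linearly independent over $\mathbb Q$. Write $L_\nu=\log h_\nu$ and $g=\sum r_\nu L_\nu$. The functions $g$ and $h_\nu$ are meromorphic on a common compact Riemann surface. Taking residues in $dg=\sum r_\nu\,dh_\nu/h_\nu$ gives $\sum r_\nu\operatorname{ord}h_\nu=0$ at every point. Thus no $h_\nu$ has a zero or a pole, and every $h_\nu$ equals one. □

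### 3.2. Proof of Theorem 1

*Step 1: independence, and proof of* (ii). Suppose that $\prod f_\alpha^{n_\alpha}=1$ with integers $n_\alpha$. Apply $\sigma_{ij}$ and compare leading coefficients. Since $t_i$ and $u_j$ are algebraically independent over $\mathbb K$, the exponents of $x_i$ and $y_j$ vanish. Every class meets an untied entry, so the $\log f_\alpha$ are linearly independent over $\mathbb Q$.

The $y_j$ are linearly independent over $\mathbb C$. Their coefficients lie in $\mathbb K(\tau)$, so any linear dependence could be taken over that field. But $y_j$ is the only one of them to acquire a pole under $\sigma_{ij}$. Similarly, if all entries are untied, the products $x_iy_j$ are linearly independent, since only $x_iy_j$ acquires a double pole under $\sigma_{ij}$.

If a tangent vector $(\dot\tau,\dot s)$ annihilates all moments, then (4) gives

$$\sum_\alpha\dot\tau_\alpha\log f_\alpha+z\sum_{i,j}\dot s_{ij}t_iu_jx_iy_j=0.$$

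Lemma 2 and the independence of the logarithms give $\dot\tau=0$. The independence of the products then gives $\dot s=0$. This proves (ii).

*Step 2: the form of a competing profile.* Let $\theta'$ be as in (i). We index its row classes by $a$, its column classes by $b$, and all its $N'$ classes by $\beta$. Its masses have totals $T$ and $U$. By Lemmas 1 and 2,

$$\sum_\alpha\tau_\alpha\otimes\log f_\alpha=\sum_\beta\tau'_\beta\otimes\log f'_\beta. \tag{7}$$

Reduce the first factor modulo $W=\mathbb QT+\mathbb QU$. The left side becomes

$$\sum_{i<k}t_i\otimes\log(x_i/x_k)+\sum_{j<l}u_j\otimes\log(y_j/y_l).$$

By (5) and Step 1, this tensor has rank $N-2$. The right side reduces in the same way to $N'-2$ elementary tensors. Hence $N'=N$. Moreover, the masses $t'_a$ $(a<k')$ and $u'_b$ $(b<l')$ are linearly independent over $\mathbb Q$ modulo $W$, and $\tau$ and $\tau'$ have the same $\mathbb Q$-span.

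Choose any rational matrix $M$ with

$$\tau_\alpha=\sum_\beta M_{\beta\alpha}\tau'_\beta, \tag{8}$$

and put $f^{M_\beta}=\prod_\alpha f_\alpha^{M_{\beta\alpha}}$. Then (7) reads $\sum_\beta\tau'_\beta\otimes\log(f'_\beta/f^{M_\beta})=0$. Reduction modulo $W$ shows that $f'_\beta/f^{M_\beta}$ is the same for all row classes, and the same for all column classes. Thus

$$x'_a=h_1f^{M_a},\qquad y'_b=h_2f^{M_b},\qquad c\log h_1+\log h_2=0. \tag{9}$$

If $c=c_1/c_2$ with positive integers $c_1,c_2$, then $h_1^{c_1}h_2^{c_2}=1$. If $c$ is irrational, Lemma 2 gives $h_1=h_2=1$. By (3),

$$R_1:=\sum_at'_af^{M_a}=\frac{T+\Psi}{h_1},\qquad R_2:=\sum_bu'_bf^{M_b}=\frac{U+\Psi}{h_2}. \tag{10}$$

The $N$ masses $\tau'_\beta$ span a $\mathbb K$-vector space of dimension $N-1$. Up to a scalar, their only linear relation over $\mathbb K$ is therefore $\sum t'_a=c\sum u'_b$. Let $V_1$ and $V_2$ be the $\mathbb K$-spans of the $t'_a$ and of the $u'_b$. Then

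$$\dim V_1=k',\qquad \dim V_2=l',\qquad V_1\cap V_2=\mathbb KT. \tag{11}$$

*Step 3: leading coefficients at an untied entry.* Fix an untied $s_{ij}$ and put $\sigma=\sigma_{ij}$. Write $M_{\beta i}$ and $M_{\beta j}$ for the exponents of $x_i$ and $y_j$ in $f^{M_\beta}$. Let $d$ be a common denominator of the entries of $M$. Since $\sigma(f_\alpha^{1/d})$ is a $d$th root of $\sigma f_\alpha$, Proposition 1 gives

$$\sigma f^{M_\beta}\approx C'_\beta\,(t_iz)^{-M_{\beta i}}(u_jz)^{-M_{\beta j}},\qquad C'_\beta\in\mathbb K\setminus\{0\}.$$

All coefficients of $\sigma R_1$ and $\sigma R_2$ thus lie in $\mathbb K[\tau][t_i^{\pm1/d},u_j^{\pm1/d}]$. By (5), this is a polynomial ring in $N-3$ further masses over the Laurent polynomial ring in $t_i^{1/d},u_j^{1/d}$. Its units are the nonzero constant multiples of monomials in $t_i^{\pm1/d},u_j^{\pm1/d}$.

Let $\rho_1,\rho_2$ be the first nonzero coefficients of $\sigma R_1,\sigma R_2$. By (3) and (6), both $\sigma(T+\Psi)$ and $\sigma(U+\Psi)$ have leading term $1/(s_{ij}z)$. It follows from (10) that $\rho_1^{c_1}\rho_2^{c_2}\in\mathbb K$ if $c$ is rational, and that $\rho_1,\rho_2\in\mathbb K$ otherwise. In both cases $\rho_1$ and $\rho_2$ are units, and

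$$c\deg\rho_1+\deg\rho_2=0, \tag{12}$$

whether the degree is taken in $t_i$ or in $u_j$.

Let $m=\max_a(M_{ai}+M_{aj})$. The coefficient of $z^{-m}$ in $\sigma R_1$ is

$$\sum_e\ell_e\,t_i^{-e}u_j^{e-m},\qquad \ell_e=\sum_{a:\,(M_{ai},M_{aj})=(e,m-e)}C'_at'_a, \tag{13}$$

where $e$ runs over the values for which the second sum is nonempty. The $\ell_e$ are linearly independent elements of $V_1$.

The coefficient (13) is either zero or $\rho_1$, so it does not involve the $N-3$ further masses. The monomials multiplying the $\ell_e$ are distinct, so no $\ell_e$ involves them either. Every $\ell_e$ therefore lies in the plane

$$\Pi=\mathbb Kt_i+\mathbb Ku_j.$$

The same argument applies to $R_2$ and $V_2$.

*Step 4: the case $k,l\ge2$.* Here $T\notin\Pi$. By (11) and Step 3, $\Pi\cap V_1$ and $\Pi\cap V_2$ are two distinct lines. So (13) has only one term. It is then nonzero and equal to the unit $\rho_1$, which forces $\ell_e$ to be a multiple of $t_i$ or of $u_j$. The same holds for $R_2$. Thus one of $t_i,u_j$ lies in $V_1$ and the other in $V_2$.

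Every class meets an untied entry, so the sets $I_\nu=\{\alpha:\tau_\alpha\in V_\nu\}$, $\nu=1,2$, partition the classes of $\theta$. The masses in each $I_\nu$ are linearly independent. Counting dimensions shows that they form a basis of $V_\nu$. Both spaces contain $T$, whose only expansions in the $\tau_\alpha$ are

$$T=(1-\kappa)\sum_it_i+\kappa c\sum_ju_j,\qquad\kappa\in\mathbb K.$$

Hence one of $I_1,I_2$ consists of all the row classes and the other of all the column classes.

Take $\alpha\in I_1$, and apply Step 3 to an untied entry joining $\alpha$ to some $\alpha^*\in I_2$. By (8) and (11), the numbers $M_{b\alpha}$ have a common value $\kappa_\alpha$, and

$$\tau_\alpha=\sum_a(M_{a\alpha}+\kappa_\alpha/c)\,t'_a. \tag{14}$$

Likewise $M_{a\alpha^*}$ does not depend on $a$. The indices occurring in (13) therefore form the set $G_\alpha$ on which $M_{a\alpha}$ attains its maximum $m_\alpha$.

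Since $\ell_e$ is a multiple of $\tau_\alpha$, the coefficients in (14) vanish outside $G_\alpha$. The degrees of $\rho_1$ and $\rho_2$ in $\tau_\alpha$ are $1-m_\alpha$ and $-\kappa_\alpha$. By (12), $m_\alpha+\kappa_\alpha/c=1$. Arguing symmetrically for $I_2$, we obtain nonempty sets $G_\alpha$ with

$$\tau_\alpha=\sum_{a\in G_\alpha}t'_a\quad(\alpha\in I_1),\qquad \tau_\alpha=\sum_{b\in G_\alpha}u'_b\quad(\alpha\in I_2). \tag{15}$$

Suppose that $I_1$ consists of the column classes. Summing (15) shows that each $a$ lies in exactly $1/c$ of these sets, and each $b$ in exactly $c$ of them. Then $c=1$, and we may transpose $\theta'$.

We may thus assume that $I_1$ consists of the row classes, so that $(k',l')=(k,l)$. Summing (15) now shows that each index lies in exactly one set. All the sets are then singletons, and after relabelling $\tau'=\tau$.

Apply Step 2 again with $M$ equal to the identity. Equations (3) and (10) give $h_1=h_2=1$, so $f'=f$. By (2), $\sum_j(s_{ij}-s'_{ij})u_jy_j=0$ for every $i$. Step 1 gives $s'=s$.

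*Step 5: the case $\min(k,l)=1$.* The argument is symmetric in rows and columns, so let $l=1$ and $k\ge2$. Every $s_{i1}$ is untied, and $\Pi=\mathbb Kt_i+\mathbb KT$.

If $t_i\notin V_1$, the single form $\ell_e$ is a multiple of $T=\sum t'_a$, so $M_{ai}$ does not depend on $a$. If also $t_i\notin V_2$, then $M_{bi}$ does not depend on $b$, and (8) gives $t_i\in\mathbb KT$, which is false. So each $t_i$ lies in $V_1$ or $V_2$. If neither space contained all the $t_i$, their dimensions would add up to at least $k+2$, because both contain $T$. Hence $(k',l')$ is $(k,1)$ or $(1,k)$.

By (2) and (3), $\Psi=\psi(\eta)$, where

$$\eta=z(U+\Psi),\qquad \psi(v)=\sum_i\frac{t_is_{i1}v}{1-s_{i1}v}.$$

If $l'=1$, the same series $\eta$ serves for $\theta'$. The two rational functions then coincide, and their poles and residues identify the profiles.

If $k'=1$, then $\Psi$ is also a rational function of $\xi=z(T+\Psi)$. So $\mathbb C(\xi)=\mathbb C(z,\Psi)=\mathbb C(\eta)$, and

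$$\xi=\eta\,\frac{T+\psi(\eta)}{U+\psi(\eta)}$$

must have degree one in $\eta$. Note that $\psi(0)=0$ and $\psi(\infty)=-T$. If $T\ne U$, the $k$ roots of $\psi=-U$, counted with multiplicity, are finite and nonzero, and all are poles of this function. This contradicts $k\ge2$. If $T=U$, we transpose $\theta'$ and return to the case $l'=1$. □

### 3.3. Some counterexamples

**Splitting a block.** In any profile with $s_{ij}>0$, cut row class $i$ and column class $j$ into halves. Keep all other variances and replace $s_{ij}$ by

$$\begin{pmatrix}s_{ij}+\varepsilon&s_{ij}-\varepsilon\\ s_{ij}-\varepsilon&s_{ij}+\varepsilon\end{pmatrix},\qquad 0<\varepsilon<s_{ij}.$$

Giving both halves the original series solves (2), so the limiting law is unchanged. The bound on $k'+l'$ is therefore needed. Starting from $k=l=1$, we obtain a profile with all entries untied whose limit is a Marčenko–Pastur law. So the exceptional set $\mathcal E$ is also needed.

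**Transposing a block.** Let $k=l=2$ and $b,\delta>0$. Take $s_{11}=b+\delta$, with the other three entries equal to $b$. The rows are distinct, as are the columns, but the second row has no untied entry. With $g=z\delta t_1u_1x_1y_1$, equations (2) and (3) give

$$\Psi=g+zb(c+\Psi)(1+\Psi),$$

$$g\{1-zb(c+\Psi)\}\{1-zb(1+\Psi)\}=z\delta(t_1+g)(u_1+g).$$

These equations determine the series $\Psi$ and $g$, and they are symmetric in $t_1$ and $u_1$. Exchanging $t_1$ and $u_1$ thus preserves $F_\theta$ whenever both are smaller than $\min(c,1)$. For $c\ne1$, identification fails on an open set of masses.

## 4. The estimation problem with unknown orders

We combine all sample moments in the function

$$\Phi_n(\omega)=\frac1n\sum_{m\ge1}\frac{(-\omega^2)^m}{(2m)!}\operatorname{tr}\mathbf S_n^m=\frac1n\sum_{r=1}^p\{\cos(\omega\lambda_r^{1/2})-1\},\qquad 0\le\omega\le1,$$

where the $\lambda_r$ are the eigenvalues of $\mathbf S_n$. Define $\Phi_\theta$ by replacing $n^{-1}\operatorname{tr}\mathbf S_n^m$ with $\mu_m(\theta)$, and let $\|\cdot\|$ be the norm of $L^2[0,1]$. The tree expansion gives $|\mu_m|\le C^m$ on bounded sets of complex parameters. Hence $\theta\mapsto\Phi_\theta$ is smooth.

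Fix a bound $K$ on the variances, and a sequence $d_n>0$ with

$$d_n\to0,\qquad \sum_nn^{-2}d_n^{-4}<\infty;$$

for example, $d_n=n^{-1/5}$. Let $\hat\theta_n$, of order $(\hat k_n,\hat l_n)$, be a measurable minimizer of

$$\|\Phi_n-\Phi_{\theta'}\|+d_n(k'+l'). \tag{16}$$

The minimum is over all orders and all profiles $\theta'$ of ratio $c_n$ with variances in $[0,K]$. We allow zero masses here, so that it is attained.

**Theorem 2.** *Let Assumptions (a)–(c) hold with $c\ne1$ and $\max s_{ij}<K$. Suppose that $s$ has an untied entry in every row and every column, and that $(t,u)\notin\mathcal E$.*

(i) *Almost surely, $(\hat k_n,\hat l_n)=(k,l)$ for all large $n$ and, after relabelling, $\hat\theta_n\to\theta$.*

(ii) *Suppose also that the $w_{ab}$ are Gaussian and all $s_{ij}$ are untied. In the $kl+k+l-2$ coordinates obtained by omitting $t_k$ and $u_l$, the vector $n(\hat\theta_n-\theta_n)$ converges in law to the Gaussian vector $(\mathbf J^*\mathbf J)^{-1}\mathbf J^*G$. Here $\mathbf J$ is the differential of $\Phi_\theta$ at $\theta$, and $G$ is defined in Proposition 2.*

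The rate in (ii) cannot be improved. Even if the rotations and the classes were known, $s_{ij}$ would be the variance of $O(n^2)$ normal observations.

The proof uses the following estimates. They come from the standard genus expansion and from Lindeberg's method, as in Chatterjee (2006). Related central limit theorems are in Anderson & Zeitouni (2006).

**Proposition 2.** *Under Assumptions (a)–(c), $\mathrm E\|\Phi_n-\Phi_{\theta_n}\|^4=O(n^{-2})$. If the $w_{ab}$ are Gaussian, then $n(\Phi_n-\Phi_{\theta_n})$ converges in law in $L^2[0,1]$ to a Gaussian element $G$, not necessarily centred.*

**Proof of Proposition 2.** Suppose first that the entries are Gaussian, and let $m=m_1+\dots+m_r$. By Wick's formula, the joint cumulant of $\operatorname{tr}\mathbf S_n^{m_1},\dots,\operatorname{tr}\mathbf S_n^{m_r}$ is a sum over those pairings of the $2m$ matrix entries that connect the $r$ traces.

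Such a pairing glues $r$ polygons into a closed connected surface with $m$ edges. By Euler's formula it has $v\le m+2-r$ vertices. Summing over the row or column index at each vertex gives a contribution $n^{v-m}P(\theta_n)$, where $P$ is a polynomial and $|P(\theta_n)|\le C^m$. For $r=1$, the pairings with $v=m+1$ are the plane trees, and together they contribute $n\mu_m(\theta_n)$.

The variables $Z_{n,m}=\operatorname{tr}\mathbf S_n^m-n\mu_m(\theta_n)$ therefore have convergent means and covariances, and their higher joint cumulants tend to zero. Counting pairings also gives

$$(\mathrm EZ_{n,m}^2)^{1/2}\le C^m(4m)^m.$$

Since $\sum_mC^m(4m)^m/(2m)!<\infty$, the tails of the series for $n(\Phi_n-\Phi_{\theta_n})$ are small uniformly in $n$. This proves the convergence in law. It also shows that $\sup_\omega|\mathrm E\Phi_n(\omega)-\Phi_{\theta_n}(\omega)|=O(1/n)$.

For general entries, write

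$$\Phi_n(\omega)=\frac1{2n}\operatorname{tr}\{\cos(\omega\mathbf Y)-\mathbf I\},\qquad \mathbf Y=\frac1{\sqrt n}\begin{pmatrix}0&\mathbf E\\ \mathbf E^\top&0\end{pmatrix}.$$

The matrix $\partial\mathbf Y/\partial w_{ab}$ has rank at most two and norm $O(n^{-1/2})$. By Duhamel's formula,

$$|\partial^r\Phi_n(\omega)/\partial w_{ab}^r|\le Cn^{-1-r/2},\qquad r=1,2,3.$$

Replacing the $pn$ entries one at a time by Gaussian ones thus changes $\mathrm E\Phi_n(\omega)$ by $O(n^{-1/2})$.

Revealing the entries one at a time gives martingale differences bounded by $Cn^{-3/2}(1+|w_{ab}|)$. By Burkholder's inequality, $\Phi_n(\omega)-\mathrm E\Phi_n(\omega)$ has $L^4$ norm $O(n^{-1/2})$. Both bounds are uniform in $\omega$, and the first assertion follows. □

**Proof of Theorem 2.** Put $\Delta_n=\|\Phi_n-\Phi_{\theta_n}\|$. By Proposition 2 and the Borel–Cantelli lemma, $\Delta_n=o(d_n)$ almost surely. For large $n$, comparison with $\theta_n$ in (16) gives

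$$\|\Phi_n-\Phi_{\hat\theta_n}\|+d_n(\hat k_n+\hat l_n)\le\Delta_n+d_n(k+l).$$

Hence $\hat k_n+\hat l_n\le k+l$ eventually, and $\Phi_{\hat\theta_n}\to\Phi_\theta$.

Every subsequence of $(\hat\theta_n)$ has a further subsequence of constant order that converges. Its limit has ratio $c$ and the same moments as $\theta$. Delete any classes of zero mass and apply Theorem 1(i). This shows that no class was deleted and that the limit is a relabelling of $\theta$, which proves (i).

Once the orders are correct, $\|\Phi_{\hat\theta_n}-\Phi_{\theta_n}\|\le2\Delta_n$. In the Gaussian case this is $O_P(1/n)$. By Theorem 1(ii), $\mathbf J$ is injective, so consistency and smoothness give $\hat\theta_n-\theta_n=O_P(1/n)$. The minimizer is eventually an interior point, and its normal equations yield

$$\mathbf J^*\mathbf J\,n(\hat\theta_n-\theta_n)=\mathbf J^*n(\Phi_n-\Phi_{\theta_n})+o_P(1).$$

Proposition 2 completes the proof. □

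## 5. Extension to the case of a symmetric matrix

Consider a symmetric $n\times n$ matrix whose indices fall into $N$ classes, with positive limiting proportions $\tau_\alpha$. On and above the diagonal, let the entries of block $(\alpha,\beta)$ be $(s_{\alpha\beta}/n)^{1/2}w_{ab}$, where $s$ is symmetric and nonnegative. The limiting spectral distribution $F$ is symmetric and satisfies

$$\Psi(z):=\sum_{m\ge1}z^m\!\int\lambda^{2m}\,dF(\lambda)=\sum_\alpha\tau_\alpha(f_\alpha-1),\qquad f_\alpha=1+zf_\alpha\sum_\beta s_{\alpha\beta}\tau_\beta f_\beta; \tag{17}$$

see Anderson & Zeitouni (2006). The same law describes the bulk spectrum of stochastic block models with diverging degrees (Zhu 2020).

**Theorem 3.** *Suppose that every diagonal entry of $s$ is untied. For all proportions $\tau$ outside a proper algebraic subset of $\{\sum\tau_\alpha=1\}$, every symmetric profile with at most $N$ classes and the same limiting spectral distribution is a relabelling of $(\tau,s)$.*

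**Proof.** As in Section 3.1, we may rescale and assume that the $\tau_\alpha$ are algebraically independent over the algebraic closure $\mathbb K$ of $\mathbb Q(s)$. Repeat the proof of Lemma 1 with

$$B=\sum_\alpha\tau_\alpha(\log f_\alpha-f_\alpha+1)+\frac z2\sum_{\alpha,\beta}s_{\alpha\beta}\tau_\alpha\tau_\beta f_\alpha f_\beta.$$

It gives $z\,dB/dz=\Psi/2$ and $\sum\tau_\alpha\log f_\alpha=B+\Psi/2$. So this sum of logarithms is determined by $F$.

Put $Q_\alpha(\xi)=\xi_\alpha\{1-(s\xi)_\alpha\}$. The map $Q$ vanishes, with invertible differential, at $0$ and at $e_\alpha/s_{\alpha\alpha}$. Each of the two resulting solutions of $Q(\xi)=z\tau$ has coordinates that are algebraically independent over $\mathbb K$. As in Proposition 1, we obtain an automorphism $\sigma_\alpha$ with $\sigma_\alpha f_\alpha\approx(s_{\alpha\alpha}\tau_\alpha z)^{-1}$. Under it, every other $f_\beta$ has a nonzero constant of $\mathbb K$ as leading term. Hence the $\log f_\alpha$ are linearly independent over $\mathbb Q$, and the $f_\alpha$ are linearly independent over $\mathbb C$.

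For a competing profile $(\tau',s')$, identity (7) holds and its left side has rank $N$. So the competitor has $N$ classes, (8) holds with an invertible rational matrix $M$, and $f'_\beta=f^{M_\beta}$.

Apply $\sigma_\alpha$ to $\sum_\beta\tau'_\beta f'_\beta=\sum_\beta\tau_\beta f_\beta$, and let $m=\max_\beta M_{\beta\alpha}$. The $\tau'_\beta$ are linearly independent over $\mathbb K$, so the leading terms on the left cannot cancel. Therefore

$$(\tau_\alpha z)^{-m}\sum_{\beta:\,M_{\beta\alpha}=m}C'_\beta\tau'_\beta=\frac1{s_{\alpha\alpha}z},\qquad C'_\beta\in\mathbb K\setminus\{0\}.$$

Thus $m=1$, and comparison with (8) shows that every $M_{\beta\alpha}$ is zero or one. Equality of the total masses gives $\sum_\alpha M_{\beta\alpha}=1$, so $M$ is a permutation matrix. After relabelling, $\tau'=\tau$ and $f'=f$. By (17) and the independence of the $f_\alpha$, $s'=s$. □

## 6. Concluding remarks

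The finite-order hypothesis of Bai, Chen & Yao (2010) supports spectral inference well beyond i.i.d. samples. Under the conditions of Theorem 1, one limiting spectrum determines the number of populations, their proportions, their spectra and the way in which their eigenvalues are matched.

Several questions remain open. The exceptional set is algebraic, but we have no explicit equation for it. We have not classified the coincidences that occur between profiles with ties, and we have not treated populations with non-commuting covariance matrices. The estimator requires a non-convex minimization, whose numerical behaviour we have not studied.

## References

ALT, J., ERDŐS, L. & KRÜGER, T. (2017). Local law for random Gram matrices. *Electron. J. Probab.* **22**, no. 25.

ANDERSON, G.W. & ZEITOUNI, O. (2006). A CLT for a band matrix model. *Probab. Theory Related Fields* **134**, 283–338.

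BAI, Z.D., CHEN, J. & YAO, J. (2010). On estimation of the population spectral distribution from a high-dimensional sample covariance matrix. *Aust. N. Z. J. Stat.* **52**, 423–437.

BOCHNAK, J., COSTE, M. & ROY, M.-F. (1998). *Real Algebraic Geometry*. Berlin: Springer.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34**, 2061–2076.

CHEN, J., DELYON, B. & YAO, J.-F. (2011). On a model selection problem from high-dimensional sample covariance matrices. *J. Multivariate Anal.* **102**, 1388–1398.

DEITMAR, B. (2025). Estimation of population linear spectral statistics by Marchenko–Pastur inversion. arXiv:2504.03390.

DE LOERA, J.A., STURMFELS, B. & VINZANT, C. (2012). The central curve in linear programming. *Found. Comput. Math.* **12**, 509–540.

EL KAROUI, N. (2008). Spectrum estimation for large dimensional covariance matrices using random matrix theory. *Ann. Statist.* **36**, 2757–2790.

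GIRKO, V.L. (2001). *Theory of Stochastic Canonical Equations*, Vol. I. Dordrecht: Kluwer.

HACHEM, W., LOUBATON, P. & NAJIM, J. (2007). Deterministic equivalents for certain functionals of large random matrices. *Ann. Appl. Probab.* **17**, 875–930.

KONG, W. & VALIANT, G. (2017). Spectrum estimation from samples. *Ann. Statist.* **45**, 2218–2247.

LANDA, B., ZHANG, T.T.C.K. & KLUGER, Y. (2022). Biwhitening reveals the rank of a count matrix. *SIAM J. Math. Data Sci.* **4**, 1420–1446.

LEDOIT, O. & WOLF, M. (2015). Spectrum estimation: a unified framework for covariance matrix estimation and PCA in large dimensions. *J. Multivariate Anal.* **139**, 360–384.

OSTROWSKI, A. (1946). Sur les relations algébriques entre les intégrales indéfinies. *Acta Math.* **78**, 315–318.

RAJ RAO, N., MINGO, J.A., SPEICHER, R. & EDELMAN, A. (2008). Statistical eigen-inference from large Wishart matrices. *Ann. Statist.* **36**, 2850–2885.

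ZHU, Y. (2020). A graphon approach to limiting spectral distributions of Wigner-type matrices. *Random Structures Algorithms* **56**, 251–279.
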